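# Limit Maps of Orthogonal Coupling Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal coupling dynamics lowers the transport cost of a coupling while keeping its marginals, and every invertible transport map is one of its fixed points. We ask which of these maps the dynamics can converge to. For periodic marginals and the $L^2$-cost, the answer depends on the spectrum of the Jacobian rather than on optimality. The Jacobian of an exponential limit has all its eigenvalues in the right half-plane. Conversely, every smooth map whose spectrum satisfies an explicit pinching condition is the limit of a global smooth solution, and we determine the exact rate. In the plane, for densities within a factor two of each other, the conditions coincide: a smooth invertible transport map is an exponential limit if and only if its divergence is positive. The construction rests on a symmetric hyperbolic form of the equation, which also gives local well-posedness for every smooth cost on the torus. Finally, every smooth monotone transport map is Lyapunov stable, whether or not it is optimal.

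## 1. Introduction

### 1.1 Background

Sadr, Mohajerin Esfahani and Gorji [12] proposed to solve the Monge–Kantorovich problem with cost $c$ by moving paired samples according to

$$\dot X_t=-\nabla_xc+\mathbb E[\nabla_xc\,|\,X_t],\qquad \dot Y_t=-\nabla_yc+\mathbb E[\nabla_yc\,|\,Y_t].\tag{1}$$

They call (1) orthogonal coupling dynamics (OCD). It is the noiseless case of the projected Langevin dynamics of Conforti, Lacker and Pal [3].

With noise, the dynamics is well posed and converges to the entropic optimizer [3, 5, 13]. Without noise, much less is known. Every invertible Monge coupling is stationary, and well-posedness is listed as open in [3] and assumed in [12]. For Gaussian marginals the dynamics reduces to a Riccati equation. Started from independence, its limit is optimal when the covariances commute, and in general not otherwise [12]. It is also shown in [12, Proposition 2.3] that a sub-optimal coupling, once mixed with the optimal one, is never visited again. This is interpreted there as instability of sub-optimal couplings.

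Stationarity does not distinguish one map from another. We therefore ask: **which transport maps are limits of solutions that have a density?** To our knowledge this question has not been considered.

There are two obstacles. First, the velocity in (1) is no smoother than the density, so the associated Vlasov equation appears to lose a derivative. Other Vlasov equations with this feature can be ill posed [1] and require a Penrose stability condition [7]. We show that the marginal constraints cancel the loss. Second, a convergent solution collapses onto a graph, at rates that depend on position and direction. We undo the collapse locally, using the affine invariance of the quadratic equation.

The overall strategy is classical. We solve backward from infinite time, as in [2, 11], around an approximate solution accurate enough to beat the Gronwall constant, as in [6].

### 1.2 Main Contributions

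1. **Well-Posedness.** OCD is locally well posed for every smooth cost on the torus, with no stability condition (Theorem 2.2).
2. **Limit Maps for the $L^2$-Cost.**
   - *Spectral Obstruction.* The Jacobian of a limit map has its spectrum in the right half-plane, and this spectrum bounds the rate (Theorem 2.3).
   - *Realization.* Every map with pinched spectrum is a limit map, with any prescribed transversal profile (Theorem 2.4).
   - *Stability.* Monotone maps are Lyapunov stable (Proposition 2.5).
3. **Characterization in Planar Setting.** For densities within a factor two of each other, $T$ is a limit map exactly when $\operatorname{div}T>0$ (Theorem 4.1).

### 1.3 Notation and Setup

Let $\mu_1=\mu$ and $\mu_2=\nu$ be smooth positive probability densities on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. We write $\nabla_1=\nabla_x$, $\nabla_2=\nabla_y$ and

$$P_1u=\int u\,dy,\qquad P_2u=\int u\,dx .$$

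For a general smooth cost, the phase space is $\mathbb T^{2n}$. For the $L^2$-cost $c=\frac12|x-y|^2$, it is the quotient $\mathcal M$ of $\mathbb R^{2n}$ by the shifts $(x,y)\mapsto(x+k,y+k)$, $k\in\mathbb Z^n$. The set $\Pi(\mu,\nu)$ consists of the laws $p$ with finite cost $\mathcal C(p)=\int c\,dp$ whose marginals modulo $\mathbb Z^n$ are $\mu$ and $\nu$. On $\mathcal M$, equation (1) reads

$$\dot X_t=Y_t-m_t(X_t),\qquad \dot Y_t=X_t-m_t^*(Y_t),\tag{2}$$

where $m_t(x)=x+\mathbb E[Y_t-X_t\,|\,X_t=x \bmod \mathbb Z^n]$ and $m_t^*$ is defined symmetrically. A *solution* is an absolutely continuous curve of square-integrable random variables that satisfies the equation for almost every $t$. Its law is denoted by $p_t$.

A *transport map* is a smooth diffeomorphism $T$ of $\mathbb R^n$ such that $T-\mathrm{id}$ is periodic and $T_\#\mu=\nu$. Thus $\det DT=\mu/(\nu\circ T)$. We set $\pi_T=(\mathrm{id},T)_\#\mu$.

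## 2. Limit Maps

### 2.1 Main Dynamics

We write the joint density as $f^2$, where $f$ is real and may vanish. The velocity $v=v[f]$ of (1) has components

$$v_i=-\nabla_ic+\frac{P_i(f^2\nabla_ic)}{P_if^2},\qquad\text{so that}\qquad P_i(f^2v_i)=0 .$$

A *smooth solution* is a smooth $f$, compactly supported in phase space and with $P_if^2>0$, such that

$$\mathcal F(f):=\partial_tf+v\cdot\nabla f+\tfrac12(\operatorname{div}v)f=0.\tag{3}$$

Since $2f\mathcal F(f)=\partial_tf^2+\operatorname{div}(vf^2)$, the marginals of a smooth solution are constant, and the flow of $v$ solves (1) with law $f^2$.

**Definition 2.1.** A transport map $T$ is a *limit map with rate* $\gamma>0$ if there is a smooth solution of (2) in $\Pi(\mu,\nu)$, on some interval $[t_0,\infty)$, such that

$$m_t\to T,\quad m_t^*\to T^{-1}\ \text{ in }C^1,\qquad \sup_{\operatorname{supp}p_t}|y-T(x)|=O(e^{-\gamma t}).$$

It is a *limit map* if this holds for some $\gamma>0$.

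If $m_t=T$ and $m_t^*=T^{-1}$, then $w=y-T(x)$ obeys $\dot w=-L(x)w+O(|w|^2)$, where

$$A=DT,\qquad L=A+A^{-1}.$$

Let $\kappa_-(x)$ and $\kappa_+(x)$ be the smallest and largest real parts of the eigenvalues of $L(x)$. As $\operatorname{Re}(\lambda+\lambda^{-1})=(1+|\lambda|^{-2})\operatorname{Re}\lambda$, we have $\kappa_-(x)>0$ exactly when all eigenvalues of $DT(x)$ have positive real part.

### 2.2 General Structural Properties

**Theorem 2.2 (Well-posedness).** *Let $c,f_0\in C^\infty(\mathbb T^{2n})$ with $f_0^2\in\Pi(\mu,\nu)$. Then (3) has a unique smooth solution with $f(0)=f_0$ on a maximal open interval containing $0$. If an endpoint is finite, then $\|f(t)\|_{C^1}$ is unbounded near it. Two solutions in $\Pi(\mu,\nu)$ that are bounded by $M$ in $C^1$ satisfy*

$$\|f(t)-\tilde f(t)\|_{L^2}\le e^{C_M|t|}\|f(0)-\tilde f(0)\|_{L^2}.$$

This covers the independent start $f_0=\sqrt{\mu(x)\nu(y)}$.

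### 2.3 Key Features for the $L^2$-Cost

**1. Spectral Obstruction.** The linearization above restricts both the limit and the rate.

**Theorem 2.3.** *If $T$ is a limit map with rate $\gamma$, then $\kappa_-(x)\ge\gamma$ for all $x$. In particular, all eigenvalues of $DT(x)$ have positive real part.*

**2. Realization.** Our main result is a converse, in which $DT$ need not be symmetric or close to the identity.

**Theorem 2.4.** *Let $T$ be a transport map satisfying the pinching condition*

$$\kappa_+(x)<2\kappa_-(x)\qquad\text{for all }x.\tag{4}$$

*Let $g_\infty\in C_c^\infty(\mathbb T^n\times\mathbb R^n)$ satisfy $\int g_\infty^2\,d\omega=\mu(x)$ and $\int\omega\,g_\infty^2\,d\omega=0$. Then (2) has a smooth solution in $\Pi(\mu,\nu)$, on some interval $[t_0,\infty)$, with the following properties.*

*(a) The density of $\big(X_t,\ e^{tL(X_t)}(Y_t-T(X_t))\big)$ is supported in a fixed compact set and converges to $g_\infty^2$ in every $C^k$.*

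*(b) $m_t\to T$ and $m_t^*\to T^{-1}$ in every $C^k$.*

*(c) With $\kappa=\min_x\kappa_-(x)$, we have $t^{-1}\log\big(\mathcal C(p_t)-\mathcal C(\pi_T)\big)\to-2\kappa$.*

*In particular, $T$ is a limit map with every rate $\gamma<\kappa$.*

For the linear optimal map between commuting Gaussians, the formula for $\kappa$ gives the exponent of [12, Theorem 4.3].

**3. Stability.** The next statement needs no regularity of the solution.

**Proposition 2.5.** *(a) The law of every solution of (2) on $[0,\infty)$ converges weakly.*

*(b) Let $T$ be a transport map. Suppose that a constant symmetric matrix $Q\succ0$ satisfies $QA(x)+A(x)^\top Q\succeq0$ for all $x$. Then $\mathbb E|Q^{1/2}(Y_t-T(X_t))|^2$ is non-increasing along every solution of (2). Consequently, solutions in $\Pi(\mu,\nu)$ satisfy*

$$\sup_{t\ge0}W_2(p_t,\pi_T)\le C\,W_2(p_0,\pi_T).$$

The choice $Q=I$ covers all monotone transport maps. For such a map, a solution starting from the mixture $(1-\epsilon)\pi_T+\epsilon\pi^{\rm opt}$ used in [12] stays within $C\sqrt\epsilon$ of $\pi_T$ forever.

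**Remark 2.6.** The optimal map $T^{\rm opt}$ is unique, and it is a smooth diffeomorphism with $DT^{\rm opt}\succ0$, by [4] and Schauder theory. Hence $T^{\rm opt}\circ S$ is stable for every $\mu$-preserving diffeomorphism $S$ that is $C^1$-close to the identity. For $n\ge2$ these maps form an infinite-dimensional family: take short-time flows of $w/\mu$ with $\operatorname{div}w=0$. They are also limit maps if $T^{\rm opt}$ satisfies (4), for example if the eigenvalues of $DT^{\rm opt}$ lie in $(2-\sqrt3,2+\sqrt3)$.

## 3. Technical Results

### 3.1 Review of Calculus Inequalities

We use the Moser inequalities [10, Chapter 2], on a torus or a ball. For integers $s\ge1$ and $|\alpha|\le s$,

$$\|gh\|_{H^s}\le C\big(\|g\|_{\infty}\|h\|_{H^s}+\|g\|_{H^s}\|h\|_\infty\big),$$

$$\|\partial^\alpha(gh)-g\,\partial^\alpha h\|_{L^2}\le C\big(\|g\|_{C^1}\|h\|_{H^{s-1}}+\|g\|_{H^s}\|h\|_\infty\big).$$

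Also $\|1/g\|_{H^s}\le C(1+\|g\|_{H^s})$, where $C$ depends on positive upper and lower bounds for $g$. In dimension $2n$ we have $H^s\subset C^1$ for $s>n+1$.

### 3.2 Assumptions and Conventions

In Lemmas 3.2–3.5, $T$ and $g_\infty$ are as in Theorem 2.4, $g_\infty$ vanishes for $|\omega|>R$, and $t$ is large. Put

$$\delta=\min_x(2\kappa_--\kappa_+)>0,\qquad\Lambda(t,x)=e^{-tL(x)},\qquad\Theta_\omega(x)=T(x)+\Lambda(t,x)\omega .$$

Note that $\kappa_-\ge\delta$, and that $A$, $L$ and $\Lambda$ commute at each point.

Let $k$ be continuous on $\mathbb T^n$, and let $u$ be a function of $(t,x,\omega,\omega')$ with $|\omega|,|\omega'|\le R+2$. We write $u=\mathcal O(k)$ if, for every $\epsilon>0$, the function $u$ and each of its derivatives in $(x,\omega,\omega')$ are $O(e^{-(k(x)-\epsilon)t})$ uniformly. We write $\mathcal O(\infty)$ if this holds for every constant $k$.

Exponents add under products. They are preserved by a substitution $x\mapsto x+d$ if $d\to0$ uniformly and $d$ has bounded derivatives. Moreover,

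$$\Lambda=\mathcal O(\kappa_-),\qquad \Lambda^{-1}=\mathcal O(-\kappa_+).\tag{5}$$

To see this near a point $x_0$, differentiate $e^{\mp tL(x)}=\frac1{2\pi i}\oint e^{\mp tz}(z-L(x))^{-1}dz$, using a contour in the strip $\kappa_-(x_0)-\epsilon/2\le\operatorname{Re}z\le\kappa_+(x_0)+\epsilon/2$. Compactness gives uniformity. In particular, $\Theta_\omega$ is a diffeomorphism for large $t$.

We use $(x,\omega)$ as coordinates through $y=\Theta_\omega(x)$, and set

$$f_g(t,x,y)=(\det\Lambda)^{-1/2}g(t,x,\omega),\qquad \bar\omega[g]=\frac{\int\omega\,g^2\,d\omega}{\int g^2\,d\omega}.$$

The *tube* is the set $\{|\omega|\le R+1\}$. A smooth $g$ is *admissible* if it is supported in the tube and $g-g_\infty=\mathcal O(\delta)$.

The set $\{|y-T(x)|\le1/4\}\subset\mathcal M$ embeds in $\mathbb T^{2n}$, and the $L^2$-cost extends smoothly from it. Theorem 2.2 therefore applies as long as the support stays in the tube.

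### 3.3 Proofs

Define $\psi_i=f/P_if^2$, $\phi_i=fv_i$ and $\beta_i=-\Delta_ic+P_i(f^2\Delta_ic)/P_if^2$. Set

$$\mathsf K_iu=\psi_i\,P_i(\phi_i\cdot\nabla_iu)+\phi_i\cdot P_i(\psi_i\nabla_iu),\qquad \mathsf H[f]=v\cdot\nabla-\mathsf K_1-\mathsf K_2,$$

$$a[f]=\tfrac12\sum_i(\beta_i+v_i\cdot\nabla\log\mu_i),\qquad \mathcal S(f)=\partial_tf+\mathsf H[f]f+a[f]f .$$

**Lemma 3.1 (Symmetrization).** *With $\theta_i=\log(\mu_i/P_if^2)$,*

$$\mathcal S(f)=\mathcal F(f)+\tfrac12f\sum_iv_i\cdot\nabla\theta_i.\tag{6}$$

*For every smooth compactly supported $\chi=\chi(x)$, omitting the index $1$ on the right,*

$$\int\chi\,u\,\mathsf K_1u\,dx\,dy=-\int\Big[P(\psi u)P(\phi u)\cdot\nabla\chi+\chi P(\psi u)P(u\operatorname{div}_x\phi)+\chi P(\phi u)\cdot P(u\nabla_x\psi)\Big]dx.\tag{7}$$

*The symmetric identity holds for $\mathsf K_2$ and $\chi=\chi(y)$.*

*Proof.* Taking the divergence of $P_i(f^2v_i)=0$ gives $P_i(f^2\operatorname{div}_iv_i)=-2P_i(\phi_i\cdot\nabla_if)$. The function $\operatorname{div}_iv_i+\Delta_ic$ depends only on the $i$-th variable. Therefore

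$$\tfrac12f\operatorname{div}_iv_i=\tfrac12\beta_if-\psi_iP_i(\phi_i\cdot\nabla_if).$$

Also $P_i(\psi_i\nabla_if)=\frac12\nabla\log P_if^2$. These two identities give (6). For (7), expand $\operatorname{div}_x[\chi P(\psi u)P(\phi u)]$ and integrate. ∎

The right side of (7) contains no derivative of $u$. This is the cancellation announced in Section 1.1.

*Proof of Theorem 2.2 (Well-posedness).* We first solve $\mathcal S(f)=0$. Consider functions with $\|f\|_{C^1}\le M$ and $P_if^2\ge\mu_i/2$. The operators $P_i$ commute with derivatives and are bounded on $L^2$ and $L^\infty$. Hence the coefficients $v,\psi_i,\phi_i,a$ are bounded in $C^1$, depend on $f$ in an $L^2$-Lipschitz way, and have $H^s$ norms at most $C(1+\|f\|_{H^s})$.

Identity (7) with $\chi=1$ gives $|\langle\mathsf H[f]u,u\rangle|\le C_M\|u\|_{L^2}^2$. Each nonlocal term of $\mathsf H$ has a commutator of the form

$$\partial^\alpha\big(\psi P(\phi\,\partial u)\big)-\psi P(\phi\,\partial^\alpha\partial u)=[\partial^\alpha,\psi]P(\phi\,\partial u)+\psi P\big([\partial^\alpha,\phi]\partial u\big).\tag{8}$$

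The Moser inequalities now yield

$$\Big|\frac d{dt}\|f\|_{H^s}^2\Big|\le C_{s,M}\big(1+\|f\|_{H^s}^2\big).\tag{9}$$

The same bound holds for the Fourier–Galerkin approximations, because Fourier truncation is self-adjoint and commutes with derivatives. Taking $s=n+2$, and using the equation to bound $\partial_tf$, we find a fixed time interval on which the approximations stay in the set above, for a suitable $M$. On this interval (9) bounds every $H^s$ norm. A subsequence therefore converges to a smooth solution of $\mathcal S(f)=0$.

Multiply (6) by $2f$ and apply $P_1$. Since $P_1(f^2v_1)=0$, we obtain

$$\partial_tP_1f^2=-P_1(f^2v_2\cdot\nabla\theta_2)=P_1\big(\theta_2\operatorname{div}_y(f^2v_2)\big).$$

Thus $\|\partial_t\theta_1\|_\infty\le C\|\theta_2\|_\infty$, and symmetrically. Both $\theta_i$ vanish initially, so they vanish identically, and $f$ solves (3).

Conversely, every smooth solution of (3) in $\Pi(\mu,\nu)$ solves $\mathcal S(f)=0$. The difference $u$ of two such solutions satisfies $\|\partial_tu+\mathsf H[f]u\|_{L^2}\le C_M\|u\|_{L^2}$. This gives the $L^2$ estimate and uniqueness. The continuation criterion follows from (9). ∎

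*Proof of Theorem 2.3 (Spectral obstruction).* On $\operatorname{supp}p_t$, both $y-T(x)$ and $x-T^{-1}(y)$ are $O(e^{-\gamma t})$. So are their conditional means, and hence so is $v$. The support is transported by $v$. Its trajectories therefore converge, uniformly and at rate $\gamma$, to points $(X_\infty,T(X_\infty))$ that depend continuously on the starting point.

Suppose $\kappa_-(x_0)<\gamma$. Choose $\gamma'\in(\max\{\kappa_-(x_0),0\},\gamma)$ that is not the real part of an eigenvalue of $L(x_0)$. For large $t$, and near $z_0=(x_0,T(x_0))$, the matrix $Dv$ is close to

$$M=\begin{pmatrix}-A(x_0)&I\\ I&-A(x_0)^{-1}\end{pmatrix}.$$

In the coordinates $(x,\,y-A(x_0)x)$, this matrix is block triangular with diagonal blocks $0$ and $-L(x_0)$. Hence $M'=M+\gamma'I$ is hyperbolic, and its unstable space $U$ has dimension at least $n+1$.

Split $\zeta=\zeta_u+\zeta_s$ into unstable and stable parts and set

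$$q(\zeta)=\int_{-\infty}^0|e^{tM'}\zeta_u|^2dt-\int_0^\infty|e^{tM'}\zeta_s|^2dt .$$

The derivative of $q$ along $\dot\zeta=M'\zeta$ is $|\zeta_u|^2+|\zeta_s|^2$. So $q$ is non-decreasing along every linear equation whose matrix stays close enough to $M'$. Consequently, there are a ball $B$ about $z_0$ and a time $t_1$ such that $q(e^{\gamma't}(Z_t-Z_t'))$ is non-decreasing for any two trajectories that stay in $B$ after $t_1$.

Increase $t_1$ if necessary. Since $\mu(x_0)>0$, there is a point $z_1=(x_0,y_1)$ with $f(t_1,z_1)\ne0$. A small sphere centred at $z_1$ in $z_1+U$ lies in the support, and its trajectories stay in $B$. This sphere has dimension at least $n$. By the Borsuk–Ulam theorem, two antipodal points have the same $X_\infty\in\mathbb R^n$.

For this pair, $q(e^{\gamma't}(Z_t-Z_t'))$ is positive at $t_1$ and non-decreasing. It also tends to zero, because $|Z_t-Z_t'|=O(e^{-\gamma t})$. This is a contradiction. ∎

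**Lemma 3.2 (Equation for the profile).** *Let $g$ be admissible. In the coordinates $(x,\omega)$, the velocity $v[f_g]$ is*

$$\dot x=\Lambda(\omega-\bar\omega[g]),\qquad \dot\omega=L\bar\omega[g]+\mathcal O(\delta).$$

*Moreover, $\mathcal F(f_g)=f_{\mathcal N[g]}$, where*

$$\mathcal N[g]=\partial_tg+L\bar\omega[g]\cdot\nabla_\omega g+\mathcal R[g],\qquad\mathcal R[g]=\mathcal O(\delta).$$

*If $g+h$ is admissible and $h=\mathcal O(N)$, then $\mathcal R[g+h]-\mathcal R[g]=\mathcal O(N+\delta)$. The marginals of $f_g^2$ converge to $\mu,\nu$, and its regression functions converge to $T,T^{-1}$, in every $C^k$.*

*Proof.* We have $P_1f_g^2=\int g^2d\omega$ and $m=T+\Lambda\bar\omega[g]$. This gives the formula for $\dot x$.

The fibre through $y=\Theta_\omega(x)$ consists of the points $x+d$, where $d=\Theta_{\omega'}^{-1}(\Theta_\omega(x))-x$. By the implicit function theorem, $d\to0$ uniformly and $d$ has bounded derivatives. It satisfies

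$$\Big(\int_0^1D\Theta_{\omega'}(x+\sigma d)\,d\sigma\Big)d=\Lambda(\omega-\omega').$$

Hence $d=\mathcal O(\kappa_-)$. The matrix on the left is then $A+\mathcal O(\kappa_-)$, so

$$d=A^{-1}\Lambda(\omega-\omega')+\mathcal O(2\kappa_-).$$

A change of variables gives, for $h$ supported in the tube,

$$P_2(f_gf_h)(y)=\int\frac{(gh)(t,x+d,\omega')}{\det D\Theta_{\omega'}(x+d)}\,d\omega'.\tag{10}$$

For $h=g$, the integrand is the unnormalized conditional density of $\omega'$ given $Y=y$. It equals $g^2(t,x,\omega')/\det A(x)$ plus a remainder. This remainder is linear in the values of $g^2$ and $\nabla_x(g^2)$ on the segment $[x,x+d]$, with coefficients that are $\mathcal O(\kappa_-)$ and independent of $g$. Therefore

$$\dot y=x-m^*(y)=-\mathbb E[d\,|\,Y=y]=-A^{-1}\Lambda(\omega-\bar\omega[g])+\mathcal O(2\kappa_-).\tag{11}$$

The last term changes by $\mathcal O(2\kappa_-+N)$ when $g$ changes by $\mathcal O(N)$. The convergence statements follow from (10), (11) and $\nu\circ T=\mu/\det A$.

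Differentiating $y=T(x)+\Lambda\omega$ gives

$$\Lambda\dot\omega=\dot y-A\dot x+L\Lambda\omega-(\dot x\cdot\nabla_x\Lambda)\omega=L\Lambda\bar\omega[g]+\mathcal O(2\kappa_-).$$

Multiply by $\Lambda^{-1}$. By (5), the remainder becomes $\mathcal O(2\kappa_--\kappa_+)$, hence $\mathcal O(\delta)$, and it changes by $\mathcal O(N+\delta)$ when $g$ changes by $\mathcal O(N)$.

For a fixed velocity, the operator in (3) is the Lie derivative on half-densities, so it keeps its form under $f_g\mapsto g$. Since $\operatorname{div}_\omega(L\bar\omega[g])=0$ and $\kappa_-\ge\delta$, the statements about $\mathcal N$ and $\mathcal R$ follow. ∎

**Lemma 3.3 (Approximate solution).** *There is an admissible $g$, supported in $|\omega|\le R$, with $\mathcal N[g]=\mathcal O(\infty)$ and $P_if_g^2-\mu_i=\mathcal O(\infty)$.*

*Proof.* We have $\mathcal N[g_\infty]=\mathcal O(\delta)$. Suppose $g$ is admissible and supported in $|\omega|\le R$, with $r=\mathcal N[g]=\mathcal O(N)$ for some $N\ge\delta$. The derivative of $\bar\omega$ at $g_\infty$ is

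$$\ell[h]=\frac2\mu\int\omega\,g_\infty h\,d\omega .$$

For $h=\mathcal O(N)$, Lemma 3.2 and $\bar\omega[g]=\mathcal O(\delta)$ give

$$\mathcal N[g+h]=r+\partial_th+L\ell[h]\cdot\nabla_\omega g_\infty+\mathcal O(N+\delta).$$

Define

$$b(t)=\int_t^\infty\Lambda(t'-t)\,\ell[r(t')]\,dt',\qquad h(t)=\int_t^\infty\big(r+Lb\cdot\nabla_\omega g_\infty\big)\,dt'.$$

Then $b$, $h$ and $\partial_th$ are $\mathcal O(N)$, the function $h$ is supported in $|\omega|\le R$, and $\partial_tb=Lb-\ell[r]$. Integration by parts gives $\ell[Lb\cdot\nabla_\omega g_\infty]=-Lb$. Hence $\ell[h]=\int_t^\infty(\ell[r]-Lb)\,dt'=b$, and $\mathcal N[g+h]=\mathcal O(N+\delta)$.

Iteration produces corrections $h_j=\mathcal O(j\delta)$ for $j\ge1$. Multiply each $h_j$ by a cutoff in time that vanishes before $t_j$ and equals one after $t_j+1$. Choose $t_j\to\infty$ so fast that the product and its time derivative have $C^j$ norm at most $2^{-j}e^{-(j-1)\delta t}$. Adding these products to $g_\infty$ gives an admissible $g$ with $\mathcal N[g]=\mathcal O(\infty)$.

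Finally, $\partial_tP_if_g^2=2P_i(f_gf_{\mathcal N[g]})=\mathcal O(\infty)$, using (10) for $i=2$. Integrating from $t$ to infinity gives the claim about the marginals. ∎

Fix this $g$. For large $\tau$ and $x_0\in\mathbb R^n$, write $\Lambda_0=\Lambda(\tau,x_0)$, $A_0=A(x_0)$ and $L_0=L(x_0)$. Define the chart

$$\Psi(\xi,\eta)=\big(x_0+\Lambda_0\xi,\ T(x_0)+\Lambda_0\eta\big),\qquad u^\Psi=(\det\Lambda_0)^{1/2}\,u\circ\Psi .$$

The same matrix acts on both variables, so the $L^2$ velocity in the chart is again $(\eta-\mathbb E[\eta|\xi],\ \xi-\mathbb E[\xi|\eta])$. Also $\beta_i=0$. Thus $\mathcal F$ and $\mathcal S$ keep their form, with $\mu$ and $\nu$ composed with the chart.

**Lemma 3.4 (Uniform charts).** *The following hold uniformly in $x_0$, large $\tau$ and $|t-\tau|\le1$.*

*(i) On bounded sets, $f_g^\Psi$ is bounded in every $C^k$, and $\mathcal S(f_g)^\Psi=O(e^{-N\tau})$ in $C^k$ for all $k,N$.*

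*(ii) In the tube, a bound on either of $\xi,\eta$ implies a bound on the other.*

*(iii) If $x=x_0+\Lambda_0\xi$ with $\xi$ bounded, then the affine transition maps between the charts at $(\tau,x_0)$ and $(t,x)$ have bounded coefficients in both directions.*

*Proof.* For bounded $\xi$ and $x=x_0+\Lambda_0\xi$, Taylor's formula gives

$$\Lambda(t,x)^{-1}\Lambda_0=e^{(t-\tau)L_0}+o(1),\qquad\Lambda_0^{-1}\big(T(x)-T(x_0)\big)=A_0\xi+o(1).$$

Each remainder contains one factor $\Lambda^{-1}$, or a derivative of it, and at least two factors $\Lambda_0$. By (4) and (5), it is $O(e^{-\delta\tau/2})$ together with its $\xi$-derivatives. This proves (iii) and shows that

$$\omega=e^{(t-\tau)L_0}(\eta-A_0\xi)+o(1)$$

in every $C^k$ on bounded sets. Statement (i) follows from this, Lemma 3.3 and (6).

In the chart, $\Theta_\omega$ is the map $\xi\mapsto A_0\xi+e^{-(t-\tau)L_0}\omega+o(1)$. It sends bounded sets to bounded sets, and it attains each bounded $\eta$ at a bounded $\xi$. Since $\Theta_\omega$ is injective, (ii) follows. ∎

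Fix an integer $s>n+1$. For $u$ supported in the tube, put

$$\|u\|_\tau=\sup_{x_0}\|u^\Psi\|_{H^s(\{|\xi|<1\})}.$$

By (iii) and a finite covering, $\|u\|_\tau$ controls the $H^s$ norm of $u^\Psi$ on every fixed ball. For the same reason, $\|u\|_\tau\le C\|u\|_{\tau+1}$.

**Lemma 3.5 (One step backward).** *There is $K=K(s)$ with the following property, for every $N\ge1$ and all $\tau\ge\tau_0(s,N)$. Let $f$ be a smooth solution on $[t,\tau+1]\subset[\tau,\tau+1]$, supported in the tube, whose marginals are within $e^{-N\tau}$ of $\mu,\nu$ in $C^{s+1}$. Suppose $u=f-f_g$ satisfies $\|u\|_\tau\le1$ on this interval. Then*

$$\|u(t)\|_\tau\le e^K\big(\|u(\tau+1)\|_{\tau+1}+e^{-N\tau}\big).$$

*Proof.* We work in one chart and drop $\Psi$. By (ii), an $H^s$ bound for a function supported in the tube, on a large enough ball, gives an $H^s$ bound for its image under $P_i$ on a given ball. The marginals of $f^2$ and $f_g^2$ are bounded below. So the coefficients of $\mathsf H[f]$ and $a[f]$ are bounded in $H^s$ on fixed balls, and they differ from those of $f_g$ by at most $C\|u\|_\tau$. We have

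$$\partial_tu+\mathsf H[f]u=-(\mathsf H[f]-\mathsf H[f_g])f_g-\big(a[f]f-a[f_g]f_g\big)+\mathcal S(f)-\mathcal S(f_g).$$

By (i) and (6), the right side is at most $C(\|u\|_\tau+e^{-N\tau})$ in $H^s$ on fixed balls. Here $C$ does not depend on $N$, once $\tau_0$ is large.

Take $0\le\chi\in C_c^\infty(\mathbb R^n)$ equal to one on a large ball, and set

$$e(u)=\sum_{|\alpha|\le s}\int\Big(\chi(\xi)|\partial_\xi^\alpha u|^2+\chi(\eta)|\partial_\eta^\alpha u|^2\Big)d\xi\,d\eta .$$

By (ii), $e(u)\le C\|u\|_\tau^2$. Conversely, multiply $u$ by a cutoff in $(\xi,\eta)$ that equals one on the part of the tube over $|\xi|<1$. By Plancherel's theorem, the pure derivatives of the product control the mixed ones. Hence $\|u\|_\tau^2\le C\sup_{x_0}e(u)$.

Apply $\partial_\xi^\alpha$ to the equation and test against $\chi(\xi)\partial_\xi^\alpha u$. The terms coming from $\mathsf H[f]u$ are each bounded by $C\|u\|_\tau^2$, as follows.

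- For the principal part of $v\cdot\nabla$, integrate by parts.
- For the principal part of $\mathsf K_1$, use (7).
- For their commutators with $\partial_\xi^\alpha$, use (8) and the Moser inequalities.
- In $\mathsf K_2u$, the factors $P_2(\cdot)$ do not depend on $\xi$. All derivatives fall on $\psi_2$ or $\phi_2$, and the remaining factor is bounded by a local $C^1$ norm of $u$.

The $\eta$-derivatives are treated symmetrically. Thus $|\frac d{dt}e(u)|\le C(\|u\|_\tau^2+e^{-2N\tau})$. Integrate, take the supremum over $x_0$, and apply Gronwall's inequality. ∎

*Proof of Theorem 2.4 (Realization).* For a large integer $j$, let $f^j$ be the solution given by Theorem 2.2 with $f^j(j)=f_g(j)$. Its marginals are constant in time. By Lemma 3.3, they differ from $\mu,\nu$ by $O(e^{-Nj})$ in every $C^k$, for every $N$.

Take $s=n+2$ and $N=K+1$, and run $f^j$ backward. As long as the hypotheses of Lemma 3.5 hold, backward induction over integers $\tau$ gives

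$$\|f^j(t)-f_g(t)\|_\tau\le2e^Ke^{-N\tau},\qquad t\in[\tau,\tau+1].\tag{12}$$

The support of $f^j$ is transported by $v[f^j]$. In a chart, this field differs from $v[f_g]$ by at most $C\|f^j-f_g\|_\tau$, and $\omega$ has bounded gradient. By Lemma 3.2 and (12), trajectories in the tube satisfy

$$|\dot\omega|\le C(e^{-\delta t/2}+e^{-Nt}).$$

Choose an integer $t_0\ge\tau_0$, independent of $j$, so large that the marginal hypothesis holds for $t_0\le\tau<j$, the right side of (12) is small, and the last bound has integral at most $1/2$ over $[t_0,\infty)$. The support then stays in $|\omega|\le R+1/2$. Both the support hypothesis and the norm hypothesis of Lemma 3.5 are thus strictly improved, and (12) prevents blow-up in $C^1$. By continuity, $f^j$ exists and satisfies (12) on all of $[t_0,j]$.

For any larger $s$ and any $N\ge K(s)+1$, the same argument gives (12) on $[t_0(s,N),j]$. On the remaining fixed interval $[t_0,t_0(s,N)]$, the $C^1$ bound and (9) give $H^s$ bounds uniform in $j$.

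A subsequence of $f^j$ therefore converges, locally in time and in every $C^k$, to a smooth solution $f$ on $[t_0,\infty)$. Its marginals are exactly $\mu,\nu$, it is supported in the tube, and it satisfies (12) for all such $s,N$ and large $t$.

Converting chart norms into $C^k$ norms in $(x,\omega)$ costs at most a factor $e^{C_kt}$. Hence $f=f_{\tilde g}$ with $\tilde g=g+\mathcal O(\infty)$, and $\tilde g$ is admissible. The density in (a) is $\tilde g^2$, which proves (a). Lemma 3.2 gives (b).

For (c), identity (13) below gives

$$\mathcal C(p_t)-\mathcal C(\pi_T)=\int_t^\infty\mathbb E\big(|\dot X|^2+|\dot Y|^2\big)\,dt'.$$

Both velocities are $\mathcal O(\kappa_-)$, which gives the upper bound. The conditional covariance of $\omega$ given $x$ is uniformly positive definite for large $t$, and $|\Lambda(t,x)|\ge e^{-t\kappa_-(x)}$. Hence $\mathbb E|\dot X|^2\ge C^{-1}\int e^{-2t\kappa_-(x)}dx$. Since $\kappa_-$ is continuous, this gives the lower bound. ∎

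*Proof of Proposition 2.5 (Stability).* Let $\Phi\in C^1(\mathcal M)$ satisfy $|\nabla\Phi|\le C(1+|x-y|)$. The velocity $\dot X$ is orthogonal to periodic functions of $X$, and likewise for $\dot Y$. Therefore

$$\begin{aligned}\frac d{dt}\mathbb E\,\Phi(X,Y)={}&\mathbb E\big[(\nabla_x\Phi(X,Y)-\nabla_x\Phi(X,m(X)))\cdot(Y-m(X))\big]\\&+\mathbb E\big[(\nabla_y\Phi(X,Y)-\nabla_y\Phi(m^*(Y),Y))\cdot(X-m^*(Y))\big].\end{aligned}\tag{13}$$

For $\Phi=c$, the right side is $-D$, where $D=\mathbb E(|\dot X|^2+|\dot Y|^2)$. So $D$ is integrable in time, and the laws are tight. For $\Phi\in C_c^2$, the right side is at most $\|\nabla^2\Phi\|_\infty D$ in absolute value. Hence $\int\Phi\,dp_t$ converges, which proves (a).

For $\Phi=\frac12|Q^{1/2}(y-T(x))|^2$, the right side of (13) is

$$-\mathbb E\big[\dot X^\top QA(X)\dot X\big]-\mathbb E\int_0^1\dot Y^\top QA\big(m^*(Y)+\sigma\dot Y\big)\dot Y\,d\sigma\le0 .$$

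Finally, $W_2^2(p_t,\pi_T)\le\mathbb E|Y_t-T(X_t)|^2$. Also $\mathbb E|Y_0-T(X_0)|^2\le CW_2^2(p_0,\pi_T)$, because $y-T(x)$ is Lipschitz and vanishes on the graph. This proves (b). ∎

## 4. Characterization in Planar Setting

In the plane, the marginals fix the product of the two eigenvalues of $DT$. This can make pinching automatic.

**Theorem 4.1.** *Let $n=2$, and assume $\frac12\le\mu(x)/\nu(y)\le2$ for all $x,y$. A transport map $T$ is a limit map if and only if*

$$\operatorname{div}T>0\quad\text{everywhere.}$$

*In that case the supremum of its rates is $\min\kappa_-$. For uniform marginals, this number is $\min\operatorname{div}T$.*

*Proof.* We have $J=\det DT\in[\frac12,2]$. Since $J>0$, both eigenvalues of $DT$ have positive real part exactly when the trace is positive. Theorem 2.3 gives necessity.

Conversely, let the trace be positive. If the eigenvalues are non-real, then $\kappa_-=\kappa_+>0$. Otherwise they are positive numbers $\lambda_1,\lambda_2$, and $L$ has eigenvalues $\kappa_1=\lambda_1+\lambda_2/J$ and $\kappa_2=\lambda_2+\lambda_1/J$. Then

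$$2\kappa_1-\kappa_2=(2-1/J)\lambda_1+(2/J-1)\lambda_2>0,$$

and symmetrically $2\kappa_2>\kappa_1$. So (4) holds, and Theorems 2.3 and 2.4 give sufficiency and the rate. If $J=1$, the Cayley–Hamilton theorem gives $L=(\operatorname{tr}A)I$. ∎

**Example 4.2.** Take uniform marginals, so that the optimal map is the identity. For smooth periodic $a,b$, let

$$T(x)=\big(x_1+a(x_2),\ x_2+b(x_1+a(x_2))\big).$$

Then $\operatorname{div}T=2+a'(x_2)\,b'(x_1+a(x_2))$.

If $a(s)=b(s)=\frac k{2\pi}\sin2\pi s$, then $T$ is a limit map exactly when $|k|<\sqrt2$.

If $b=0$, then $T$ is a limit map for every $a$, with the same exponent $\kappa=2$ as the identity. It is also stable, by Proposition 2.5 with $Q=\operatorname{diag}(q,1)$ and $q\|a'\|_\infty^2\le4$. Its cost $\frac12\int a^2$ can be arbitrarily large, although the optimal cost is zero.

## 5. Discussion

### 5.1 Concluding Remarks

Optimality for the $L^2$-cost requires a symmetric Jacobian, whereas condition (4) is open and allows rotation and shear. Consequently, smooth exponential convergence of OCD to a stable map does not certify that the map is close to optimal. The failure for non-commuting Gaussians found in [12] comes from finitely many conserved quantities. The stable limits found here form an infinite-dimensional family, and they occur even when both marginals are uniform.

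### 5.2 Limitations

Our results concern smooth positive periodic marginals. We do not know whether every transport map with $\kappa_->0$ is a limit map. Without (4), the quadratic error from the slowest direction can exceed the thickness in the fastest one, and the estimates in Lemmas 3.2 and 3.4 no longer close.

The solutions of Theorem 2.4 start from couplings already concentrated near a graph, so they do not identify the limit selected by the independent start. Proposition 2.5 applies to every solution that exists, but does not assert global existence for general data.

### 5.3 Broader Context

Rectified flow [9] is another marginal-preserving method built from conditional expectations, and its fixed points also need not be optimal [8]. For OCD, the cancellation in Lemma 3.1 uses only the conditional centring of the velocity and the conservation of the marginals. It may therefore be useful for other noiseless McKean–Vlasov equations with such constraints.
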